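\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Lyapunov functions for multistage monotone submodular maximization:
with applications in online allocation under correlated arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize a monotone DR-submodular payoff whose argument is fixed
irrevocably over $T$ stages. Information comes from an exogenous process with
arbitrary correlations, accessible only by conditional sampling. For payoffs
in $[0,1]$ with bounded gradients and a convex constraint at each stage, we
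earn a $1-1/e-\varepsilon$ fraction of the value of the best online policy, up
to an additive $\delta$, in polynomial time for fixed $\varepsilon$ and
$\delta$. A constant number of budgets may link the stages. The ratio is
optimal, and it carries over to online submodular welfare and to online
selection of $k$ items. If the payoff is also concave and there are no
budgets, the ratio becomes $1-\varepsilon$. The degree of the polynomial grows
with the number of steps used to discretize a Lyapunov flow, and some growth
is unavoidable: any algorithm with ratio $1-1/e-\varepsilon$ and additive
error $\varepsilon$ needs $T^{\Omega(1/\sqrt\varepsilon)}$ oracle calls. For
smooth payoffs with one of $O(1/\varepsilon)$ actions per stage, we match this
exponent within a factor $O(\sqrt{\log(1/\varepsilon)})$.
\end{abstract}

\section{Introduction}

Most guarantees in submodular maximization assume that the whole instance is
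known before the first decision. In allocation problems it seldom is. Items
arrive over $T$ stages, each decision is final, and past arrivals carry
information about future ones. A planner who can simulate the future would
like to compete with the best online policy. That policy is a table with one
entry per history, and dynamic programming on a sampled scenario tree takes
time exponential in $T$. This work asks whether the ratio $1-1/e$ survives in
this setting, and at what cost.

Our starting point is the two-phase framework of \citet{du}. A Lyapunov
function first produces a continuous-time algorithm and its ratio. A
discretization then determines the running time. Du names online and
stochastic problems as future targets, and asks whether his equal step sizes
can be improved.

In the multistage problem the first phase carries over easily to the space of
policies. The second phase changes in nature. Each step adds a level of nested
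simulation, so the number of steps becomes the \emph{exponent} of the running
time. Du's $O(n^3/\varepsilon)$ steps for a multilinear extension in dimension
$n$ would therefore give exponential time. We replace each step by a sweep
through the stages in their natural order. Diminishing returns then control
the error, and the number of steps no longer depends on $n$ or on smoothness.

We prove the following. Payoffs are monotone, DR-submodular and $[0,1]$-valued
with bounded gradients, and $\OPT$ is the value of the best online policy.
Assumption~\ref{ass} gives the details.
\begin{enumerate}[(i)]
\item With a convex constraint at each stage, we earn
$(1-1/e-\varepsilon)\OPT-\delta$ using $(n/\delta)^{O(1/\varepsilon)}$ oracle
calls (Theorem~\ref{thm:one}). With $m$ packing budgets across the stages, the
exponent is $O(\varepsilon^{-2}\log(m/\delta))$ (Theorem~\ref{thm:two}).
\item The same ratio holds for set functions, under either a matroid at each
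stage or a cardinality bound across the stages (Corollary~\ref{cor}). This
includes online submodular welfare with arbitrarily correlated arrivals.
\item If the payoff is also concave and there are no budgets, we earn
$(1-\varepsilon)\OPT-\delta$ with exponent $O(\varepsilon^{-2})$
(Theorem~\ref{thm:three}).
\item Earning $(1-1/e-\varepsilon)\OPT-\varepsilon$ requires
$T^{\Omega(1/\sqrt\varepsilon)}$ oracle calls, and no constant ratio above
$1-1/e$ is attainable with polynomially many (Theorem~\ref{thm:lb}). For
$L$-smooth instances with one of $d$ actions per stage, exponent
$O(1+\sqrt{L\log d/\varepsilon})$ suffices (Theorem~\ref{thm:smooth}). The
hard instances have $L=24$ and $d=O(1/\varepsilon)$, so in that class the
exponent is determined up to $O(\sqrt{\log(1/\varepsilon)})$.
\end{enumerate}

Thus the multistage problem has the same optimal ratio as the deterministic
one, but approaching it costs far more: no bound of the form
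$c(\varepsilon)\,\mathrm{poly}(T)$ is possible. To our knowledge, no ratio
above $1/2$ was known in time polynomial in $T$ for general monotone
submodular payoffs in this model. The benchmark must be an online policy. If
the last stage reveals which of $d$ first-stage actions pays, a clairvoyant
earns $d$ times as much as any policy.

\section{Relevant literature}

Continuous greedy attains $1-1/e$ for monotone submodular maximization over a
matroid \citep{ccpv} and for monotone DR-submodular functions \citep{bian}.
The constant is optimal in the oracle model \citep{nw,vondrak}. For online
submodular welfare, \citet{kpv} show that the greedy ratio $1/2$ is optimal
against an adversary unless $\mathrm{NP}=\mathrm{RP}$, and they obtain $1-1/e$
for i.i.d.\ arrivals. Approximation of the best online policy is studied by
\citet{ppsw} for matching with independent arrivals. \citet{an}, \citet{gk}
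and \citet{tang} consider items whose states are seen when selected. They
rely on independence, adaptive submodularity, and a bounded degree of
dependence, respectively. Those models are incomparable with ours, in which
observations do not depend on decisions.

General sampling schemes for multistage problems are exponential in the
horizon \citep{kmn,shapiro,ss}. The closest work avoids this by nesting
simulations to a depth set by the accuracy. \citet{gc} do so for optimal
stopping. \citet{ccg} do so for packing and allocation problems, by running a
stochastic gradient method on the fly on the linear program over all
histories. For normalized packing programs with sparse columns they obtain an
additive gap $\varepsilon T$, with a much better dependence on $T$ than ours.
\citet{zj} give a related mirror descent method for convex multistage
programs. We take the on-the-fly evaluation from this line of work. Our
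objectives need not be concave, and our main upper bounds assume neither
sparsity nor smoothness.

Several other ingredients have deterministic ancestors. Greedy sweeps appear
in \citet{sgk} and \citet{bv}, exponential penalties in continuous greedy in
\citet{cjv}, and repeated passes for fractional matching in \citet{kapralov}.
Theorem~\ref{thm:smooth} combines mirror-prox \citep{nemirovski} with
gradients averaged along a step, as in \citet{cmo}. The lower bound uses the
smoothing technique of \citet{vondrak} and a chain of hidden quadratic
penalties, which \citet{llv} used to bound parallel rounds. We place that
chain on a scenario tree so that the costs of its links multiply, much as in
recursive Fourier sampling \citep{bernstein}.

Section~\ref{sec:cont} designs the continuous-time algorithms,
Section~\ref{sec:disc} discretizes them, and Section~\ref{sec:lb} proves the
lower bound. Section~\ref{sec:end} lists what remains open.

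\section{Algorithm design in the space of policies: continuous-time}
\label{sec:cont}

\subsection{The multistage problem}

A \emph{scenario} $\xi=(\xi_1,\dots,\xi_T)$ is drawn from a law with finite
support. None of our bounds depends on the size of the support. At stage $t$
the planner sees the \emph{history} $h=\xi^t=(\xi_1,\dots,\xi_t)$, which
determines a set $C(h)\subseteq[0,1]^d$ and a matrix
$A(h)\in[0,1]^{m\times d}$. The planner then chooses $z_t\in C(h)$. Put $n=dT$
and $z=(z_1,\dots,z_T)\in[0,1]^n$. The payoff is $F_\xi(z)$, and the
\emph{budgets} are
\[
\ell_{i,\xi}(z):=\sum_{t=1}^T\bigl(A(\xi^t)z_t\bigr)_i\le1,
\qquad i=1,\dots,m.
\]
We allow $m=0$. We write $\nabla_t$ for the gradient with respect to $z_t$.

\begin{defi}\emph{(Policy)}
A policy $x$ assigns a vector $x(h)\in\mathbb R^d$ to each history. In
scenario $\xi$ it plays $x_\xi=(x(\xi^1),\dots,x(\xi^T))$. We write
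$x\in\rho C$ if $x(h)\in\rho C(h)$ for all $h$. The policy is feasible if
$x\in C$ and $x_\xi$ meets the budgets in every scenario.
\end{defi}

We drop the subscript $\xi$ when it is clear. The value of a policy is
$\Phi(x)=\E F(x)=\E F_\xi(x_\xi)$. Throughout, $y$ is an optimal feasible
policy, $\OPT=\Phi(y)$, and $\varepsilon,\delta\in(0,1/2]$.

\begin{assumption}\label{ass}
The law of $\xi$ does not depend on the decisions, and the following hold.
\begin{enumerate}[(1)]
\item Each $C(h)$ is compact and convex and contains $0$.
\item Each $F_\xi:[0,1]^n\to[0,1]$ is $C^1$, monotone and DR-submodular; that
is, $\nabla F_\xi(z)\ge\nabla F_\xi(z')\ge0$ whenever $z\le z'$.
\item There are three oracles. The first draws a fresh scenario conditional on
a given history. The second, given $\xi$ and $z$, returns a fresh random
vector in $[0,G]^n$ with mean $\nabla F_\xi(z)$, where $G\ge1$. The third
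maximizes a linear function over a given $C(h)$.
\end{enumerate}
\end{assumption}

We count oracle calls over the whole horizon. The remaining work of our
algorithms is polynomial in that count and in $n$ and $m$. By (2), $F$ is
concave along nonnegative directions, so for all $z,z'\in[0,1]^n$,
\begin{equation}\label{eq:basic}
F(z')\le F(z\vee z')\le F(z)+\ip{\nabla F(z)}{z\vee z'-z}
\le F(z)+\ip{\nabla F(z)}{z'}.
\end{equation}

\subsection{Algorithm design: first phase}

We evolve a policy $x_s$ from $x_0=0$. The algorithmic time $s$ is distinct
from the stage $t$. This section explains where the potentials come from; the
proofs in Section~\ref{sec:disc} do not rely on existence of the flow.

\begin{description}
\item[Step 1. (Choose the Lyapunov function)] Take
$E(s)=\E H_s(x_s)-b_s\OPT$, where $H_s=H_{s,\xi}$ is built from the data of
one scenario. For the second phase we require $H_s$ to be DR-submodular, though
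not necessarily monotone.
\item[Step 2. (Compare with the optimum in each scenario)] Arrange that
\begin{equation}\label{eq:cont}
\partial_sH_s(z)+\ip{\nabla H_s(z)}{y_\xi}\ge\dot b_sF(y_\xi).
\end{equation}
\item[Step 3. (Obtain the flow)] Let $g_s(h)=\E[\nabla_tH_s(x_s)\mid h]$ for a
history $h$ of length $t$. Every policy $v$ satisfies
$\E\ip{\nabla H_s(x_s)}{v}=\sum_t\E\ip{g_s(\xi^t)}{v(\xi^t)}$. Linear
maximization over policies thus splits over histories, and we set
\[
\dot x_s(h)\in\operatorname*{argmax}_{v\in C(h)}\ip{g_s(h)}{v}.
\]
\item[Step 4. (Read off the ratio)] Since $y\in C$, Step 3 gives
$\E\ip{\nabla H_s}{\dot x_s}\ge\E\ip{\nabla H_s}{y}$. By \eqref{eq:cont},
$\dot E\ge0$.
\end{description}

\subsection{Three examples}

For Example 1, with no budgets, take $H_s=e^{s-1}F$ and $b_s=e^{s-1}$. Then
\eqref{eq:cont} is \eqref{eq:basic}, and the ratio at $s=1$ is $1-1/e$.

For Example 2, with budgets, subtract $\sum_i\psi(\ell_i(z)-\sigma_0-s)$ from
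this $H_s$, where $\psi$ is convex and increasing. The barrier recedes at unit
speed and $\ell_i(y_\xi)\le1$, so \eqref{eq:cont} still holds.

For Example 3, with concave $F$, take $H_s(z)=sF(z/s)$ and $b_s=s$. Then
\eqref{eq:cont} is the tangent inequality at $z/s$, and the ratio is $1$.

\section{Discretization of the flow}\label{sec:disc}

\subsection{Potential function}

\begin{defi}\label{def:pot}\emph{(Multistage potential)}
Let $\eta>0$ and $N\eta\le1$. A potential consists of numbers $b_0,\dots,b_N$
and scenario-dependent functions $H_0,\dots,H_N$ such that for $r=1,\dots,N$:
\begin{enumerate}[(a)]
\item $H_{r-1}$ is $C^1$ and DR-submodular on $[0,r\eta]^n$, and one oracle
call yields an unbiased estimate of its gradient with entries in
$[-\Lambda,\Lambda]$;
\item every policy $x\in r\eta C$ satisfies
\begin{equation}\label{eq:pot}
\E\bigl[H_r(x)-H_{r-1}(x)+\eta\ip{\nabla H_{r-1}(x)}{y}\bigr]
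\ge(b_r-b_{r-1})\OPT .
\end{equation}
\end{enumerate}
\end{defi}

\subsection{Algorithm design: second phase}

\begin{description}
\item[Step 5. (Sweep through the stages)] Put $K=\lceil6n\Lambda/\delta\rceil$
and $x^0=0$. Sweep $r$ defines $x^r(h)$ by induction on the length $t$ of $h$.
For a scenario $\xi$ extending $h$ and $w\in\mathbb R^d$, form the hybrid
\[
Z_\xi(w)=\bigl(x^r(\xi^1),\dots,x^r(\xi^{t-1}),\ w,\
x^{r-1}(\xi^{t+1}),\dots,x^{r-1}(\xi^T)\bigr).
\]
It uses the new policy in the past and the old policy in the future. Start
from $w^0=x^{r-1}(h)$, and write
$g^j=\E[\nabla_tH_{r-1}(Z_\xi(w^j))\mid h]$, the expectation being over $\xi$
alone. For $j=1,\dots,K$, estimate $g^{j-1}$ by an average $\hat g^{j-1}$ over
$K^2$ fresh scenarios extending $h$, and set
\[
v^j\in\operatorname*{argmax}_{v\in C(h)}\ip{\hat g^{j-1}}{v},
\qquad w^j=w^{j-1}+\frac\eta Kv^j .
\]
Finally set $x^r(h)=w^K$. By convexity, $x^r\in r\eta C$.

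\item[Step 6. (Bound the error and the cost)] The next theorem does this for
every potential. Its expectation includes the algorithm's randomness.
\end{description}

\begin{thm}\label{thm:transfer}
Under Assumption~\ref{ass}, for any potential as in Definition~\ref{def:pot},
\[
\E H_N(x^N)\ge\E H_0(0)+(b_N-b_0)\OPT-\delta/2 .
\]
The decisions of $x^N$ on the realized scenario can be computed online with at
most $3(1+TK^3)^N$ oracle calls.
\end{thm}

\begin{proof}
Imagine that the samples and oracle randomness for all triples $(r,h,j)$ are
drawn in advance, independently of one another and of the realized scenario.
Given this table, each $x^r$ is an ordinary policy.

Fix $r$ and $h$, and write $H=H_{r-1}$. The hybrids increase with $j$ and stay
below $x^r_\xi$. Diminishing returns therefore give
\begin{equation}\label{eq:chain}
g^0\ge g^1\ge\dots\ge g^K\ge\E[\nabla_tH(x^r)\mid h].
\end{equation}
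By concavity along $v^j\ge0$, step $j$ raises $\E[H(Z_\xi(\cdot))\mid h]$ by
at least $(\eta/K)\ip{g^j}{v^j}$. Since $v^j$ and $y(h)$ lie in $[0,1]^d$, the
choice of $v^j$ yields
\[
\ip{g^j}{v^j}\ge\ip{g^{j-1}}{y(h)}-\|\hat g^{j-1}-g^{j-1}\|_1
-\|g^{j-1}-g^j\|_1 .
\]
By \eqref{eq:chain}, the last terms sum over $j$ to
$\|g^0-g^K\|_1\le2d\Lambda$. The samples for $(r,h,j)$ are independent of
those that determine $x^{r-1}$, $w^{j-1}$, and $x^r$ at the proper prefixes of
$h$. Hence the middle term has mean at most $d\Lambda/K$. We bound the first
term by \eqref{eq:chain} and $y(h)\ge0$.

Now average over $h$ and sum over $t$. In each scenario the hybrids pass from
$x^{r-1}_\xi$ to $x^r_\xi$, so the gains telescope:
\[
\E H_{r-1}(x^r)-\E H_{r-1}(x^{r-1})
\ge\eta\,\E\ip{\nabla H_{r-1}(x^r)}{y}-3\eta n\Lambda/K .
\]
Adding \eqref{eq:pot} at $x=x^r$ gives
\[
\E H_r(x^r)-\E H_{r-1}(x^{r-1})\ge(b_r-b_{r-1})\OPT-\eta\delta/2 .
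\]
Summing over $r$ proves the inequality.

To run the algorithm, draw each table entry when it is first needed and store
it. This leaves the joint law of the scenario and the decisions unchanged.
Computing $x^r(h)$ requires $x^r$ at the proper prefixes of $h$, and $x^{r-1}$
at $h$ and along $K^3$ simulated scenarios. It never requires the realized
future. If $c_r$ bounds the calls needed for $x^r$ along one scenario, then
$c_0=0$ and $c_r\le(1+TK^3)c_{r-1}+3TK^3$. Thus $c_N\le3(1+TK^3)^N$.
\end{proof}

\subsection{Example 1: Monotone DR-submodular payoff and stagewise convex sets}

Take $N=\lceil1/\varepsilon\rceil$, $\eta=1/N$, $b_r=(1+\eta)^{r-N}$,
$H_r=b_rF$ and $\Lambda=G$. By \eqref{eq:basic}, the left side of
\eqref{eq:pot} is
\begin{equation}\label{eq:ex1}
\eta b_{r-1}\E\bigl[F(x)+\ip{\nabla F(x)}{y}\bigr]\ge\eta b_{r-1}\OPT
=(b_r-b_{r-1})\OPT .
\end{equation}
Also $H_N=F$, $H_0(0)\ge0$ and $b_0=(1+1/N)^{-N}\le(1+1/N)/e$.
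Theorem~\ref{thm:transfer} gives the following.

\begin{thm}\label{thm:one}
Under Assumption~\ref{ass} with $m=0$, an online algorithm earns at least
$(1-1/e-\varepsilon)\OPT-\delta$ in expectation with
$(nG/\delta)^{O(1/\varepsilon)}$ oracle calls.
\end{thm}

\subsection{Example 2: Monotone DR-submodular payoff and budgets across stages}

\begin{thm}\label{thm:two}
Under Assumption~\ref{ass} with $m\ge1$, an online algorithm that always meets
the budgets earns at least $(1-1/e-\varepsilon)\OPT-\delta$ in expectation
with $\bigl(nmG/(\varepsilon\delta)\bigr)^{O(\varepsilon^{-2}\log(m/\delta))}$
oracle calls.
\end{thm}

\begin{proof}
Set
\[
\beta=\frac\varepsilon2,\quad \mu=\frac{\beta}{\ln(4m/\delta)},\quad
N=\Bigl\lceil\frac1{\beta\mu}\Bigr\rceil,\quad
\Delta=\frac{1-\beta}N,\quad \eta=(1-\beta)\Delta,\quad
\sigma_r=\beta+r\Delta .
\]
With $\psi(u)=\log_2(1+e^{u/\mu})$ and $b_r=(1+\eta)^{r-N}$, let
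\[
H_r(z)=b_rF(z)-\sum_{i=1}^m\psi(\ell_i(z)-\sigma_r).
\]
This function is DR-submodular because $\psi$ is convex and $\ell_i$ has
nonnegative coefficients. As $0\le\psi'\le2/\mu$, we may take
$\Lambda=G+2m/\mu$.

For $w\ge0$ we have $\psi'(u-w)\ge e^{-w/\mu}\psi'(u)$. Since
$\Delta\le\beta\mu$, it follows that
\[
\psi(u)-\psi(u-\Delta)\ge\Delta e^{-\beta}\psi'(u)\ge\eta\psi'(u)
\ge\eta\psi'(u)\ell_i(y_\xi).
\]
Taking $u=\ell_i(x_\xi)-\sigma_{r-1}$ shows that each barrier contributes a
nonnegative amount to the left side of \eqref{eq:pot}. Together with
\eqref{eq:ex1}, this verifies Definition~\ref{def:pot}.

The algorithm follows $x^N$ until the next decision would violate a budget,
and plays $0$ from then on. If this never happens, it earns
$F(x^N)\ge H_N(x^N)$. Otherwise some $\ell_i(x^N)>1=\sigma_N$, the
corresponding barrier exceeds $1$, and $H_N(x^N)<0$. In both cases the payoff
is at least $H_N(x^N)$.

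Finally, $H_0(0)\ge-2me^{-\beta/\mu}=-\delta/2$. Since $\eta\le\beta$ and
$\ln(1+\eta)\ge\eta(1-\eta)$,
\[
b_0\le e^{-(1-\beta)^3}\le e^{-1+3\beta}\le1/e+2\beta .
\]
The last step uses convexity on $0\le3\beta\le1$. Apply
Theorem~\ref{thm:transfer}.
\end{proof}

\subsection{Example 3: Concave monotone DR-submodular payoff}

\begin{thm}\label{thm:three}
Suppose Assumption~\ref{ass} holds, $m=0$, and every $F_\xi$ is concave. Then
an online algorithm earns at least $(1-\varepsilon)\OPT-\delta$ in expectation
with $(nG/\delta)^{O(1/\varepsilon^2)}$ oracle calls.
\end{thm}

\begin{proof}
Let $\Theta(s,z)=sF(z/s)$ and $I(z)=F(z)-\ip{\nabla F(z)}{z}$. Then $\Theta$
is concave in $s$, with derivative $I(z/s)$. Concavity and monotonicity of $F$
give
\[
0\le I(z)\le F(z),\qquad \ip{\nabla F(z)}{z'}\ge F(z')-I(z).
\]
To avoid a smoothness assumption, we average $\Theta$ over a window of times.
Put $W=\lceil2/\varepsilon\rceil$, $N=W^2$, $\eta=1/N$, and
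\[
H_r(z)=\frac1W\sum_{j=r+1}^{r+W}\Theta(j\eta,z),\qquad
b_r=r\eta\Bigl(1-\frac1W\Bigr).
\]
Condition (a) holds with $\Lambda=G$, by sampling $j$ uniformly. For (b), let
$x\in r\eta C$ and $I_j=I(x_\xi/(j\eta))$. In each scenario,
\[
H_r(x)-H_{r-1}(x)\ge\frac\eta W\sum_{j=r+1}^{r+W}I_j,\qquad
\ip{\nabla H_{r-1}(x)}{y}\ge F(y)-\frac1W\sum_{j=r}^{r+W-1}I_j .
\]
The left side of \eqref{eq:pot} is therefore at least $\eta(\OPT-\E I_r/W)$.
The policy $x/(r\eta)$ is feasible, so $\E I_r\le\OPT$, which proves (b).

Monotonicity gives $H_N\le(1+1/W)F$, and $H_0(0)\ge0$. By
Theorem~\ref{thm:transfer}, $\E F(x^N)\ge\frac{W-1}{W+1}\OPT-\delta$.
\end{proof}

The theorem covers fractional online matching and budgeted allocation with no
bound on the degrees. Their payoff is $\sum_j\min\{B_j,\sum_tc_{tj}z_{tj}\}$,
normalized so that $\sum_jB_j\le1$ and $0\le c_{tj}\le1$. Each minimum can be
replaced by an arbitrarily close concave nondecreasing $C^1$ function of slope
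at most $1$.

\subsection{Set functions}

Let $f_\xi$ be a monotone submodular function from subsets of $[T]\times[d]$
to $[0,1]$, given by a value oracle. Its multilinear extension $F_\xi$
satisfies Assumption~\ref{ass} with $G=1$. One random set and $n+1$ values give
an unbiased gradient estimate.

It remains to round online. We use the following result of \citet{ccpv} and
\citet{cvz}. A point $z$ of a matroid polytope can be rounded in polynomial
time, without consulting the objective, to a random independent set with
marginals $z$. For every submodular function, the expected value of this set
is at least the multilinear extension at $z$.

For a cardinality bound we use the online level-set rule of \citet{nsw}. We
prove the property that we need, by an induction in the style of \citet{qs}.

\begin{lem}\label{lem:round}
Let a fixed sequence $p_1,\dots,p_T\in[0,1]$ be revealed one term at a time.
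One can select $S\subseteq[T]$ online so that $|S|\le\lceil\sum_tp_t\rceil$
and $\E f(S)\ge\E f(R)$ for every submodular $f$. Here $R$ contains each $t$
independently with probability $p_t$.
\end{lem}

\begin{proof}
Before stage $t$, write $p_1+\dots+p_{t-1}=a+\varphi$ with $a$ an integer and
$0\le\varphi<1$. We maintain $|S|=a+Z$ for a bit $Z$ with $\Pr[Z=1]=\varphi$.
\begin{itemize}
\item If $\varphi+p_t<1$, select $t$ with probability $p_t/(1-\varphi)$ when
$Z=0$, and never when $Z=1$. The new bit is $1$ exactly when $Z=1$ or $t$ is
selected.
\item Otherwise select $t$ surely when $Z=0$, and with probability
$(\varphi+p_t-1)/\varphi$ when $Z=1$. The new bit is $1$ exactly when $Z=1$
and $t$ is selected.
\end{itemize}
Both cases preserve the invariant and select $t$ with probability $p_t$.

Let $\nu_c$ be the law of $S$ given $Z=c$. We claim that $\nu_1$, when
defined, stochastically dominates $\nu_0$ under inclusion. In the first case,
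the new $\nu_0$ is $\nu_0$, and the new $\nu_1$ is a mixture of $\nu_1$ and
$\nu_0+t$. In the second case, the new $\nu_1$ is $\nu_1+t$, and the new
$\nu_0$ is a mixture of $\nu_1$ and $\nu_0+t$. The claim follows by induction.

Thus both $\E[f(S+t)-f(S)\mid Z]$ and the probability of selecting $t$ given
$Z$ are nonincreasing in $Z$, so they are nonnegatively correlated. Given $Z$,
the selection is independent of $S$. The expected value after stage $t$ is
therefore at least $\E[(1-p_t)f(S)+p_tf(S+t)]$. The function in brackets is
submodular in $S$, and induction on $t$ completes the proof.
\end{proof}

\begin{cor}\label{cor}
For $f_\xi$ as above and conditional sampling of an exogenous scenario, one
can earn a $1-1/e-\varepsilon$ fraction of the value of the best online
policy, minus $\delta$, in each of the following problems.
\begin{enumerate}[(a)]
\item At each stage, choose an independent set of a matroid revealed at that
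stage. The cost is $(n/\delta)^{O(1/\varepsilon)}$ oracle calls.
\item Choose at most one element per stage and at most $k$ in total. The cost
is $(n/(\varepsilon\delta))^{O(\varepsilon^{-2}\log(1/\delta))}$ oracle calls.
\end{enumerate}
\end{cor}

\begin{proof}
Integral policies are feasible for the multilinear relaxation. Rounding
affects neither the scenario nor the fractional decisions, so we condition on
both. For (a), use Theorem~\ref{thm:one} and round the stages independently.
Rounding one stage at a time never lowers the expected multilinear value.

For (b), use Theorem~\ref{thm:two} with one budget whose coefficients are
$1/k$. Given the fractional decision $z_t$, let $p_t=\|z_t\|_1$. If $p_t>0$,
draw a candidate element from $z_t/p_t$. Lemma~\ref{lem:round} decides which
candidates to accept. Given the candidates, this does at least as well as
accepting them independently, which is the rounding of (a) for rank-one
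matroids.
\end{proof}

Online submodular welfare is case (a) with rank-one matroids. The elements of
a stage are the agents who may receive the arriving item.

\subsection{Fewer steps for smooth payoffs}

A \emph{simplex instance} has $m=0$ and $d\ge2$, and each history has a
nonempty set $\mathcal A(h)\subseteq[d]$ of available actions. The set $C(h)$
consists of the vectors $v\ge0$ supported on $\mathcal A(h)$ with
$\|v\|_1\le1$. For policies, put
\[
\ip{x}{v}=\sum_t\E\ip{x(\xi^t)}{v(\xi^t)},\qquad
\|v\|^2=\frac1T\sum_t\E\|v(\xi^t)\|_1^2 .
\]
In this inner product $\nabla\Phi(x)(h)=\E[\nabla_tF(x)\mid h]$. The instance
is \emph{$L$-smooth} if
$|\ip{\nabla\Phi(x)-\nabla\Phi(x')}{v}|\le L\|x-x'\|\,\|v\|$ for all
$x,x'\in C$ and all policies $v$.

\begin{thm}\label{thm:smooth}
On $L$-smooth simplex instances satisfying Assumption~\ref{ass}, with $L>0$
known, an online algorithm earns at least $(1-1/e)\OPT-\varepsilon$ in
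expectation with $(nG/\varepsilon)^{O(1+\sqrt{L\log d/\varepsilon})}$ oracle
calls.
\end{thm}

\begin{proof}
Let $N=\lceil\sqrt{L\ln d/\varepsilon}\rceil$, $\eta=1/N$ and
$\lambda=L\eta^2/2$. Call a policy \emph{full} if it assigns each $h$ a
probability vector on $\mathcal A(h)$. By monotonicity we may take $y$ full.
For full $v,w$, let $\KL(v,w)$ be the relative entropy of $v(\xi^t)$ with
respect to $w(\xi^t)$, averaged over $t$ and $\xi$. Pinsker's inequality gives
$\KL(v,w)\ge\|v-w\|^2/2$.

Let $v=\mathcal P(w,g)$ be the full policy with
$v(h)_a\propto w(h)_a\exp(Tg(h)_a/\lambda)$. Direct substitution shows that,
for every full $u$,
\begin{equation}\label{eq:prox}
\ip{g}{u-v}=\lambda\bigl[\KL(u,w)-\KL(u,v)-\KL(v,w)\bigr].
\end{equation}
Start from $x^0=0$ and the uniform policy $w^0$. In round $r$, define
\[
g_r(v)=\int_0^\eta e^{(r-1)\eta+s-1}\,\nabla\Phi(x^{r-1}+sv)\,ds
\]
and set
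\[
v^r=\mathcal P\bigl(w^{r-1},\hat g_r(w^{r-1})\bigr),\qquad
w^r=\mathcal P\bigl(w^{r-1},\hat g_r(v^r)\bigr),\qquad
x^r=x^{r-1}+\eta v^r .
\]
At each history, the estimate $\hat g_r$ averages
$M=\lceil(4nG/\varepsilon)^2\rceil$ fresh samples of a scenario and a uniform
$s\in[0,\eta]$. Each sample has entries in $[0,\eta G]$.

Integrate the derivative of $e^{s-1}(\Phi-\OPT)$ along the polygonal path
through $x^0,\dots,x^N$. By \eqref{eq:basic},
\begin{equation}\label{eq:regret}
\Phi(x^N)\ge(1-1/e)\OPT-\sum_{r=1}^N\ip{g_r(v^r)}{y-v^r}.
\end{equation}
Split the $r$th summand as
\[
\ip{g_r(v^r)}{y-w^r}+\ip{g_r(w^{r-1})}{w^r-v^r}
+\ip{g_r(v^r)-g_r(w^{r-1})}{w^r-v^r}.
\]
Replacing $g_r$ by $\hat g_r$ in the first two terms costs at most
$2n\eta G/\sqrt M$ in expectation. By \eqref{eq:prox}, these two terms then
sum to
\[
\lambda\bigl[\KL(y,w^{r-1})-\KL(y,w^r)-\KL(w^r,v^r)-\KL(v^r,w^{r-1})\bigr].
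\]
By smoothness, the third term is at most
$\lambda\|v^r-w^{r-1}\|\,\|w^r-v^r\|$. Pinsker's inequality shows that the
last two entropies absorb it. Hence the sum in \eqref{eq:regret} has mean at
most $\lambda\ln d+2nG/\sqrt M\le\varepsilon$.

Each of the $2N$ updates at a history uses only earlier updates along $M$
simulated scenarios. Drawing and storing samples as in
Theorem~\ref{thm:transfer} takes at most $3(1+TM)^{2N}$ calls.
\end{proof}

\section{A lower bound on the exponent}\label{sec:lb}

We now show that no change of step sizes, and no other algorithm, keeps the
exponent bounded.

\begin{thm}\label{thm:lb}
Fix $0<\varepsilon\le1/100$. Let $B=\lfloor1/(10\sqrt\varepsilon)\rfloor$ and
$T=(B+1)q^2$, where the integer $q$ is large enough in terms of $\varepsilon$.
There is a distribution over $24$-smooth simplex instances satisfying
Assumption~\ref{ass}, with $d=2\lceil2/\varepsilon\rceil$, $G=1$ and a common
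known scenario law, that has the following properties.

Every instance has an integral policy of value at least $1-\varepsilon/4$.
Consider any randomized online algorithm that makes at most $\exp(T^{1/3})$
queries, each returning the exact value and gradient of $F_\xi$ for a chosen
scenario and a chosen point of $[0,1]^n$.
\begin{enumerate}[(a)]
\item Its expected payoff is at most $1-1/e+2\varepsilon$.
\item If its queries involve fewer than $T^{B/3}$ distinct scenarios, its
expected payoff is at most $1-1/e-2.4\varepsilon$. In particular, on some
instance it earns less than $(1-1/e-\varepsilon)\OPT-\varepsilon$.
\end{enumerate}
\end{thm}

Restricting $F_\xi$ to $\{0,1\}^n$ gives a monotone submodular set function.
The same bounds therefore hold for the problem in Corollary~\ref{cor}(a).

The idea is as follows. The stages form $B+1$ blocks, and each action has a
hidden sign. To earn $1-1/e$, consecutive blocks must have nearly equal
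average signs. The last block can use only positive actions, so the first
block must find its positive actions too. Finding the signs of one block
requires finding those of the next block in $\Omega_\varepsilon(q)$ different
futures.

\subsection{The gadget}

The next lemma is a version of the smoothing argument of \citet{vondrak}. Put
$\Omega(z)=1-\exp(-\sum_iz_i)$.

\begin{lem}\label{lem:flat}
Let $g:[0,1]^\nu\to[0,1]$ be $C^2$, monotone and DR-submodular, with first and
second partial derivatives at most $\Lambda\ge1$ in absolute value. Suppose
$g$ is invariant under a group of coordinate permutations, and let $\Pi$
average over its orbits. For each $\gamma\in(0,1)$ there are $\tau\in(0,1)$ and
a function $\tilde g$ with all the same properties, with $\Lambda+1$ in place
of $\Lambda$, such that $|\tilde g-g|\le2\gamma$ and
\[
\tilde g(z)=(1-\gamma)g(\Pi z)+\gamma\Omega(z)
\quad\text{whenever }\|z-\Pi z\|_2<\tau .
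\]
\end{lem}

\begin{proof}
Since $\Pi$ is doubly stochastic, $g\circ\Pi$ is monotone and DR-submodular
with the same derivative bounds. At a fixed point of $\Pi$, symmetry gives
$\nabla g=\Pi\nabla g=\nabla(g\circ\Pi)$. Put $\rho=\|z-\Pi z\|_2$ and
$D=g-g\circ\Pi$. Then $D=O(\rho^2)$ and $\nabla D=O(\rho)$, with constants
depending on $\nu$ and $\Lambda$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$
on $[0,\infty)$. For small $\zeta>0$, let $\chi=\chi_0(\zeta\ln(\rho/\zeta))$.
It vanishes for $\rho\le\tau:=\zeta e^{-1/\zeta}$ and equals $1$ for
$\rho\ge\zeta$. Its gradient is $O(\zeta/\rho)$ and its Hessian is
$O(\zeta/\rho^2)$.

Let $g_\chi=g\circ\Pi+\chi D$. This function takes values in $[0,1]$, and
$g_\chi-g=O(\zeta^2)$. By the product rule, its gradient and Hessian differ by
$O(\zeta)$ from convex combinations of those of $g$ and $g\circ\Pi$. The first
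partials of $\Omega$ lie in $[e^{-\nu},1]$ and its second partials lie in
$[-1,-e^{-\nu}]$. Hence $\tilde g=(1-\gamma)g_\chi+\gamma\Omega$ has the
required properties once $\zeta$ is small enough.
\end{proof}

Let $p=\lceil2/\varepsilon\rceil$. The gadget has argument $(P,Q)$, with
$P,Q\in[0,1]^{\{+,-\}\times\mathbb Z_p}$. Write $P_c=\sum_aP_{c,a}$ and
$u(P)=P_+-P_-$, and likewise for $Q$. Define
\[
g_0(P,Q)=1-\frac12\sum_{c\in\{+,-\}}\ \prod_{a\in\mathbb Z_p}
(1-P_{c,a})(1-Q_{-c,a}).
\]
It satisfies the hypotheses of Lemma~\ref{lem:flat} with $\Lambda=1$ for two
groups. The smaller group permutes each of the four rows $P_{c,\cdot}$ and
$Q_{c,\cdot}$ separately; its map $\Pi_1$ averages each row. The larger group
also exchanges $+$ and $-$ in $P$ and $Q$ simultaneously; its map $\Pi_2$
averages all of $P$ and all of $Q$.

Apply the lemma with $\gamma=\varepsilon/16$, first for the larger group and
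then, to the result, for the smaller. We obtain a monotone DR-submodular $g$
with values in $[0,1]$ and a number $\tau=\tau(\varepsilon)\in(0,1)$ such
that:
\begin{enumerate}[(G1)]
\item $|g-g_0|\le\varepsilon/4$, and the first and second partials of $g$ are
at most $3$ in absolute value;
\item $g=g\circ\Pi_1$ at points within distance less than $\tau$ of their
image under $\Pi_1$;
\item $g\circ\Pi_1=g\circ\Pi_2$ at points with $|u(P)|<\tau$ and
$|u(Q)|<\tau$.
\end{enumerate}
For (G3), note that $\|(\Pi_1-\Pi_2)(P,Q)\|_2^2=(u(P)^2+u(Q)^2)/(2p)$. On the
range of $\Pi_1$, the second application only rescales the function and adds
$\gamma\Omega$, so the flatness from the first application is kept.

\subsection{The instances}

Divide the stages into blocks $0,\dots,B$, each made of $q$ groups of $q$
stages. At the first stage of block $i\ge1$, an independent uniform
$J_i\in[q]$ is revealed. Nothing else is revealed. During block $i$, the
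information is thus a vertex $(J_1,\dots,J_i)$ of a $q$-ary tree whose leaves
are the scenarios.

The actions are the pairs $(c,a)\in\{+,-\}\times\mathbb Z_p$. For every vertex
and every stage of its block, draw independently a uniform \emph{sign}
$\omega\in\{+,-\}$ and a uniform \emph{shift} $\pi\in\mathbb Z_p$. Action
$(c,a)$ receives the label $(\omega c,a+\pi)$. At the leaves we instead fix
$\omega=+$, and only actions with $c=+$ are available. The signs and shifts
specify the instance and are hidden from the algorithm.

Given $\xi$ and $z\in[0,1]^n$, index each $z_t$ by its labels. For
$1\le i\le B$, let $P^i$ be the average of these vectors over group $J_i$ of
block $i-1$, and let $Q^i$ be their average over all of block $i$. Set
\[
F_\xi(z)=\frac1B\sum_{i=1}^Bg(P^i,Q^i).
\]
We associate the $i$th term with the $i$th edge on the path to $\xi$. The
function $F_\xi$ is monotone and DR-submodular, with values in $[0,1]$ and
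partial derivatives at most $6/q\le1$. The policy that always plays label
$(+,0)$ makes $g_0=1$ in every term, so it earns at least $1-\varepsilon/4$.

To check smoothness, let $v$ be a policy. Let $\alpha_i$ and $\beta_i$ be the
averages of $\|v(\xi^t)\|_1$ over the stages that define $P^i$ and $Q^i$. Let
$n_i$ be the expected average of $\|v(\xi^t)\|_1^2$ over block $i$. Then
$\E\beta_i^2\le n_i$. Since $v$ does not depend on $J_i$ during block $i-1$,
we also have $\E\alpha_i^2\le n_{i-1}$. Hence
\[
\sum_{i=1}^B\E(\alpha_i+\beta_i)^2\le4\sum_{i=0}^Bn_i=4(B+1)\|v\|^2 .
\]
By (G1) and the Cauchy--Schwarz inequality,
$|\nabla^2\Phi[v,v']|\le\frac{12(B+1)}B\|v\|\,\|v'\|\le24\|v\|\,\|v'\|$.

\subsection{Proof of Theorem~\ref{thm:lb}}

We may assume that the algorithm respects its query limits and plays feasible
decisions whatever answers it receives.

\paragraph{A simulated oracle.}
Put $\theta=\tau/(2p)<1/10$. A leaf becomes \emph{active} as soon as a query
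names it. An inner vertex becomes active once at least $\theta q$ of its
children are active. An edge from $v$ to a child $w$ is \emph{open} if $w$ or
an ancestor of $w$ is active. A sign is \emph{disclosed} if it enters the term
of an open edge.

The simulated oracle answers a query after replacing $g$ by $g\circ\Pi_1$ on
open edges and by $g\circ\Pi_2$ on closed edges. Its answers involve no shift
and no undisclosed sign. The disclosed set is determined by the queries. So,
conditional on the simulated run up to any query and on the disclosed signs,
all shifts and all undisclosed signs of inner vertices remain independent and
uniform.

\paragraph{The simulation is accurate.}
Fix a query in the simulated run. Given all the signs, $P^i_{c,a}$ is an
average of $q$ independent $[0,1]$-valued variables, and its mean is
$P^i_c/p$. The same holds for $Q^i$ with $q^2$ variables. By Hoeffding's
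inequality, the condition in (G2) holds in all $B$ terms except with
probability $e^{-\Omega_\varepsilon(q)}$.

Now suppose that the $i$th edge $(v,w)$ of the queried path is closed. Then
$w$ is not a leaf, and the edge entering $v$, if there is one, is closed too.
Thus no sign entering $P^i$ is disclosed. A group of $w$ is disclosed only if
the corresponding child of $w$ is active, which holds for fewer than
$\theta q$ groups.

Each of $u(P^i)$ and $u(Q^i)$ is an average of signs multiplied by numbers of
absolute value at most $p$. The disclosed signs contribute at most
$\theta p=\tau/2$ in absolute value. By Hoeffding's inequality, the condition
in (G3) holds except with probability $e^{-\Omega_\varepsilon(q)}$.

The conditions in (G2) and (G3) define open sets, so gradients agree as well
as values. Take a union bound over at most $\exp(T^{1/3})=e^{o(q)}$ queries.
With probability $1-o(1)$, the true and simulated runs coincide, and the
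condition in (G2) also holds for the final decision vector on the realized
scenario. From now on $P^i,Q^i$ refer to that vector in the simulated run. By
(G1), the true expected payoff is at most
\begin{equation}\label{eq:pay}
\frac1B\sum_{i=1}^B\E\,g_0\bigl(\Pi_1(P^i,Q^i)\bigr)+\frac\varepsilon4+o(1).
\end{equation}

\paragraph{The payoff.}
For $0\le i<B$, let $u_i$ be the mass on positive labels minus the mass on
negative labels, averaged over block $i$. Put $u_B=1$. Feasibility gives
\[
P^i_\pm\le\frac{1\pm u(P^i)}2,\qquad Q^i_\pm\le\frac{1\pm u_i}2 .
\]
For $i=B$, the second bound holds because $Q^B_-=0$. Using
$(1-s/p)^p\ge(1-1/p)e^{-s}$ for $s\in[0,1]$, we obtain
\begin{align}
g_0\bigl(\Pi_1(P^i,Q^i)\bigr)
&\le1-\frac12\sum_ce^{-P^i_c-Q^i_{-c}}+\frac2p
\le1-\frac1e\cosh\frac{u_i-u(P^i)}2+\varepsilon\notag\\
&\le1-\frac1e-\frac{(u_i-u(P^i))^2}{8e}+\varepsilon.\label{eq:term}
\end{align}
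With \eqref{eq:pay}, this proves (a).

For (b), an active vertex of depth $i$ has at least $(\theta q)^{B-i}$ queried
leaves below it. For large $q$ we have $(\theta q)^B\ge T^{B/3}$, so the root
is never active. At the end of block $0$, less than a $\theta$ fraction of its
signs are disclosed, and the others are uniform given the decisions. Hence
$\E u_0\le\theta$.

The index $J_i$ is independent of the instance and of the decisions in block
$i-1$, so $\E u(P^i)=\E u_{i-1}$. Jensen's inequality and telescoping give
\[
\frac1B\sum_{i=1}^B\E\bigl(u_i-u(P^i)\bigr)^2
\ge\Bigl(\frac{1-\E u_0}B\Bigr)^2\ge\frac{0.81}{B^2}\ge81\varepsilon .
\]
Since $81/(8e)>3.7$, the bounds \eqref{eq:pay} and \eqref{eq:term} show that
the expected payoff is at most $1-1/e-2.45\varepsilon+o(1)$. On the other
hand, every instance has
$(1-1/e-\varepsilon)\OPT-\varepsilon\ge1-1/e-2.25\varepsilon$. This proves (b).
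\qed

\section{Discussions}\label{sec:end}

Theorem~\ref{thm:transfer} turns a DR-submodular potential into an online
algorithm for any exogenous information process. The first phase still fixes
the ratio, while the second phase now fixes the degree of the polynomial. The
resulting algorithms are practical only for a few sweeps, and
Theorem~\ref{thm:lb} shows that high accuracy is inherently expensive.

We have nearly determined the exponent only for smooth simplex instances.
Without smoothness and without budgets, it lies between
$\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1})$, and we do not know
which is right.

For polynomially many budgets, Theorem~\ref{thm:two} takes quasi-polynomial
time. We do not know whether the factor $\log m$ in the exponent is needed.
Integral decisions under a general matroid that links the stages also remain
open.

Finally, the optimal oracle ratios for non-monotone objectives are now
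characterized in the deterministic setting, both for general convex sets
\citep{du,mf} and for down-closed ones \citep{cglsz}. It would be interesting
to know whether they can also be attained against the best online policy in
time polynomial in the horizon.

\end{document}
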